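# A linear time algorithm for approximate k-means clustering with any number of centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sabharwal and Sen [Comput. Geom. 32 (2005)] showed that approximate 2-means clustering in fixed dimension takes linear time, answering a question of Matoušek. When the number $k$ of centers is unrestricted, the fastest published approximation schemes take $n\,\mathrm{polylog}\,n$ time. We give a $(1+\varepsilon)$-approximation for $k$-means and $k$-median in $\mathbb R^d$ that runs in time $O(n+2^{O(1/\varepsilon^{d-1})}k)$, for every $k$. The bound is deterministic for integer coordinates of $O(\log n)$ bits. For real coordinates it holds in expectation, using the floor function and hashing. Without these operations, the complexity of listing the clusters is $\Theta(n\log k)$ for fixed $\varepsilon$ and $2\le k\le n/2$.

We first find a constant factor solution in linear time and use it to shrink the input to $k\varepsilon^{-O(1)}$ points. We then reduce the problem to allocating centers on a tree. We solve that problem with constant amortized work per node by limiting how far a good allocation can stray from the first solution.

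## 1. Introduction

A clustering summarizes a large data set by a few representatives. In applications such as vector quantization and facility placement, the dimension is small and the number of representatives grows with the data. We study this setting, starting with the definitions.

**Definition 1.1** (*$k$-means clustering*). Let $P$ be a multiset of $n$ points in $\mathbb R^d$ and let $z\ge1$ be an integer. The cost of a set $S$ of centers is
$$\Delta(P,S)=\sum_{p\in P}d(p,S)^z,$$
where $d(p,S)$ is the Euclidean distance from $p$ to $S$. Let $\mathrm{OPT}$ be the least cost of a set $S\subset\mathbb R^d$ with $|S|\le k$. Finding such a set is the *$k$-means* problem when $z=2$ and the *$k$-median* problem when $z=1$.

The $k$-means problem is NP-hard already in the plane [23], so one looks for approximate solutions.

**Definition 1.2** (*$(1+\varepsilon)$-approximate clustering*). Given $P$, $k\le n$ and $0<\varepsilon<1$, find at most $k$ centers of cost at most $(1+\varepsilon)\mathrm{OPT}$.

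Throughout, $d\ge2$ and $z$ are fixed, and hidden constants depend only on them.

### 1.1. Our results

We compute a $(1+\varepsilon)$-approximate clustering in time
$$O\big(n+2^{O(1/\varepsilon^{d-1})}\,k\big)$$
(Theorem 4.13). For fixed $\varepsilon$ this is linear for all $k\le n$. The coefficient of $n$ depends on neither $k$ nor $\varepsilon$.

Matoušek [24] gave algorithms with running time $O(n\log n)$ for $k=2$ and $O(n\log^kn)$ for fixed $k$, and asked whether $\Omega(n\log n)$ time is necessary. Linear time was reached by Sabharwal and Sen [26] for $k=2$, and by Har-Peled and Mazumdar [19] and Kumar et al. [22] for fixed $k$. For $k$-median, the algorithm of [19] stays linear while $k$ is at most a small power of $n$.

For unrestricted $k$, approximation schemes were found for $k$-median in [1,21] and for $k$-means in [8,11,18]. Cohen-Addad, Feldmann and Saulpic [9] obtained near-linear time for both. The best published bound we know is the randomized $2^{\tilde O(1/\varepsilon^{d-1})}n\,\mathrm{polylog}\,n$ of Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [10]. Their algorithm also allows a prescribed set of candidate centers, a variant we do not treat. A linear time scheme exists for the traveling salesman problem [3]. For clustering with unrestricted $k$, we know of no earlier linear time algorithm even with a constant approximation factor.

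Matoušek's question can also be asked of machines without the floor function. For these we give a deterministic algorithm with running time $O(n\log(k/\varepsilon)+2^{O(1/\varepsilon^{d-1})}k)$ on arbitrary real input (Theorem 4.14). For fixed $\varepsilon$ and $2\le k\le n/2$, listing the clusters then has complexity $\Theta(n\log k)$. So in that model $\Omega(n\log n)$ is a lower bound exactly when $k=n^{\Omega(1)}$. We do not claim that the dependence on $\varepsilon$ is optimal.

## 2. Preliminaries

This section fixes the machine model and collects the known tools that we use.

### 2.1. The model

In the *algebraic model* the machine has real registers, with arithmetic, square roots and comparisons. It also has words, which hold addresses and $O(\log(n/\varepsilon))$-bit integers. A real cannot be converted directly into a word. The *floor model* adds the floor function and hashing in constant expected time, as in [20]. We use these two operations only in Lemma 4.1. Interleaving bits and finding leading bits are done with tables, built once in $O(n+1/\varepsilon)$ time.

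We assume that $1/\varepsilon=8^J$ for a sufficiently large integer $J$, and prove the ratio $1+O(\varepsilon)$. A multiset is stored as its $m$ distinct points with their weights, and $n$ is the total weight. We assume $m>k$, since otherwise the problem is trivial.

### 2.2. Cells and well-separated pairs

A *cell* of side $\ell$ is a cube $\ell(y+[0,1)^d)$, where $y\in\mathbb Z^d$ and $\ell$ is a power of two, possibly less than 1.

**Lemma 2.1** [5,7]. *Given $m$ points and cells described by $O(\log(n/\varepsilon))$-bit numbers, the following can be computed in time $O(m+\sqrt n+1/\varepsilon)$:*

(a) *their containment forest, with equal objects identified, and the compressed quadtree of the points;*

(b) *$O(m)$ representative pairs of points such that, for any two distinct points $x,y$, some representative pair $(p,q)$ has $\|x-p\|,\|y-q\|\le\|p-q\|/4$.*

These constructions take linear time after sorting by interleaved bits. The stated bound comes from radix sorting in base about $\sqrt n+1/\varepsilon$.

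### 2.3. Approximating the k-center radius

**Lemma 2.2** [14,20]. *Let $R^*$ be the least radius for which $k$ balls cover $m$ given points. A number $R$ with $R^*\le R=O(R^*)$ can be found in expected time $O(m)$ in the floor model, and deterministically in time $O(m\log m)$ in the algebraic model.*

## 3. The algorithm

We first choose $k$ *anchors*, which form a constant factor solution. They let us replace $P$ by a small weighted set of *clients* and restrict the centers to a small set of *sites*. A quadtree on the sites then turns clustering into a labeling problem on a tree. The remaining difficulty is to respect the budget of $k$ centers without keeping a large table at every node.

For a cell $Q$ of side $\ell$, let $N_i(Q)$ be the union of the $(2i+1)^d$ cells of side $\ell$ in the block centered at $Q$. The *weight* of $Q$ is $|P\cap Q|$, and its *value* is $\mathrm{val}(Q)=|P\cap Q|\,\ell^z$.

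**Definition 3.1** (*Far cells*). A point *touches* $Q$ if it lies in $N_1(Q)$. The cell $Q$ is *far* from a finite nonempty set $A$ if $A\cap N_{64}(Q)=\emptyset$. The maximal far cells are the *Whitney cells* of $A$.

The Whitney cells partition $\mathbb R^d\setminus A$. A point in a Whitney cell of side $\ell$ is at distance between $64\ell$ and $130\ell$ from $A$ in the maximum norm.

**Definition 3.2** (*Chain*). The *successor* of a nonempty cell $Q$ is the heaviest cell of half its side inside $N_2(Q)$, with ties broken lexicographically. The *chain* of $Q$ consists of $Q$ and its iterated successors.

If $Q$ has side $\ell$, its whole chain lies within distance $2\ell+\ell+\cdots=4\ell$ of $Q$ in the maximum norm. The chain converges to a point of $P$, its *limit*.

**Definition 3.3** (*Center allocation on a tree*). We are given a tree with $N$ nodes and maximum degree $\kappa=O(1)$. Each edge has at most $M$ possible labels. The labels on the edges at a node determine its *cost*, in $[0,\infty]$, and its *count*, in $\{0,1\}$. The problem is to find a cheapest labeling of total count at most $k$.

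We approximate this problem under the following promise. Quantities attached to nodes extend to sets of nodes by summation.

**Definition 3.4** (*Regular labeling*). Let $f>0$, $B\ge1$ and reference counts $b_v\in\{0,1\}$ be given. A labeling is *$T$-regular* if

(a) every node has cost at most $Bf$, and

(b) there are numbers $y_v\in\{0,1,2\}$ of sum at most $T$ such that every node set $X$ with $e$ boundary edges satisfies $|\mathrm{count}(X)-b(X)|\le Be+y(X)$.

The two procedures are given in Figs. 1 and 2.

---

**Algorithm k-means**$(P,k,\varepsilon)$

1. Move $P$ to an integer grid (Lemma 4.1).
2. (Anchors) Let $Q_1$ be a cell containing $P$. For $i=1,\dots,k$:
   - Let $a_i$ be the limit of the chain of $Q_i$, and put $L_i=\{a_1,\dots,a_i\}$.
   - Let $Q_{i+1}$ be a cell of greatest value among those far from $L_i$.
3. Put $L=L_k$ and $\mu_i=\mathrm{val}(Q_i)$. Let $U$ be the total value of the Whitney cells of $L$. Give each $p\in P$ an anchor $a(p)$ with $\|p-a(p)\|=O(d(p,L))$.
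4. (Clients) Call a Whitney cell of $L$ *large* if its value is at least $\varepsilon^{z+2}U/k$, and *small* otherwise.
   - Split each large cell into $\varepsilon^{-d}$ equal subcells, and move the points of each subcell onto one of them.
   - Move each point $p$ of a small cell to $a(p)$.

   Let $C\supseteq L$ be the resulting set, with weights $w_p$. If $C=L$, return $L$.
5. (Sites) Start with $V=C$. For each representative pair $(p,q)$ of $C$, of length $\lambda$, add the points within $3\lambda/\varepsilon$ of $p$ from a grid whose spacing is a power of two of order $\varepsilon^2\lambda$.
6. Let $t$ be the largest integer in $\{0,\dots,k-1\}$ with $t\,\mu_{k-t+1}\le U$. Put $f=U/(t+1)$ and $B=\varepsilon^{-2d-1}$.
7. For each of the $1+1/\varepsilon$ shifts of Section 4.2, build the allocation instance described there and call **Allocate**. Use $b_v=1$ at the leaves that are anchors, and $b_v=0$ elsewhere.
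8. Return the set of centers with the least total charge $\Phi$ (Section 4.2).

*Fig. 1. The clustering algorithm.*

---

**Algorithm Allocate**$(\text{tree},k,b,f,B,\varepsilon)$

1. Make each node a *piece*. For each labeling of its boundary edges, a piece keeps a list of attainable (count, cost) pairs of finite cost, with back pointers.
2. For $i=1,2,\dots$, until one piece remains:
   - In the tree of pieces, take a maximal matching among the edges with an endpoint of degree at most 2. Merge the matched pieces.
   - For each new piece $X$ and boundary labeling, form all sums of two entries that agree on the contracted edge. Retain only the following sums.
     - (i) For each integer $c$ with $|c-b(X)|\le\kappa B+i^2$, a cheapest sum of count at most $c$.
     - (ii) For each threshold $\varepsilon f(1+\varepsilon/i^2)^j$, $j\ge0$, up to the first above $2^{i+2}Bf$, a sum of least count among those of cost at most the threshold.
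3. Return the labeling of a cheapest final entry of count at most $k$.

*Fig. 2. Approximate center allocation on a tree.*

---

Several ingredients come from earlier work.

- Step 2 of Fig. 1 is a version for cells of the greedy algorithm of Mettu and Plaxton [25], as simplified by Dupré la Tour and Saulpic [13]. The proof of Lemma 4.2 adapts their charging argument.
- Step 4 combines the exponential grids of [19] with the additive offsets of [15]. Step 5 is a variant of the approximate centroid sets of [24].
- Portals come from [1], the treatment of badly cut clients and centers from [9,10], and diagonal shifts from [6]. The rounding in Lemma 4.6 is modeled on the entropy bounds for convex sets and functions in [4,12].
- The contraction in Fig. 2 follows [17]. Lemma 4.9 is related to the stability arguments of [16].

The new steps needed for linear time are the implementation in Lemma 4.3, the $O_\varepsilon(k)$-point summary in Lemma 4.4, and the regularity argument of Section 4.3.

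**Remark 3.1.** One might try to drop the budget and charge a price for each center. That permits an error of $\varepsilon$ times the total price, which can be far more than $\mathrm{OPT}$. The case $k=n-1$, which is the closest pair problem, is an example. The number $t$ measures how many centers can be removed cheaply, and we incur an error of only $O(\varepsilon f(t+1))$.

## 4. Proof of correctness

### 4.1. Reduction to few clients and sites

The first lemma bounds the coordinates. It is not needed when they are already integers of $O(\log n)$ bits.

**Lemma 4.1.** *At the loss of a factor $1+O(\varepsilon)$, we may assume that the coordinates are integers in $[0,(n/\varepsilon)^{O(1)}]$. The reduction takes expected time $O(n+1/\varepsilon)$ in the floor model and time $O(m\log(n/\varepsilon))$ in the algebraic model.*

**Proof.** Take $R$ from Lemma 2.2, so that $\Omega(R^z)\le\mathrm{OPT}\le nR^z$, and put $H=nR/\varepsilon$. On each axis, split the coordinates into *runs*, such that different runs are at least $H$ apart and a run of $j$ values has length at most $jH$. To do this, either sort and cut at the gaps of length at least $H$, or hash into intervals of length $H$ and join consecutive nonempty intervals. Translate the runs so that they follow one another from 0, with gaps of length $H$.

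Both before and after this change, a solution of cost $O(nR^z)$ serves every point within distance $O(nR)<H/3$. On each axis, a cluster therefore lies in a single run, the one nearest its center. Translating the centers with their runs carries such solutions in either direction without increasing their cost.

All coordinates now lie in $[0,2nH]$. Round them to multiples of $\varepsilon R/n$, by the floor function or by binary search. By Minkowski's inequality, this changes $\Delta(P,S)^{1/z}$ by $O(\varepsilon R)=O(\varepsilon\,\mathrm{OPT}^{1/z})$ for every $S$. □

The next lemma shows that the anchors are a constant factor solution, and that the values $\mu_1\ge\mu_2\ge\cdots\ge\mu_{k+1}$ control the cost of using fewer centers.

**Lemma 4.2.** *The anchors are distinct, and for $1\le j\le k$:*

(a) $(j-|\Gamma|)\mu_j\le2\Delta(P,\Gamma)$ *for every finite nonempty $\Gamma\subset\mathbb R^d$;*

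(b) $U=\Theta(\Delta(P,L))=\Theta(\mathrm{OPT})$;

(c) $\Delta(P,L_j)=O(U+(k-j)\mu_{j+1})$.

**Proof.** Distances between cells and points are measured here in the maximum norm. Let $i<j$, and let $Q_j$ have side $\ell$. If chains $i$ and $j$ shared a cell or a limit, then $a_i$ would be within $8\ell$ of $Q_j$. This is impossible because $Q_j$ is far from $a_i$.

Fix $\Gamma$, and call a cell *untouched* if no point of $\Gamma$ touches it. An untouched cell containing $p$ has side at most $d(p,\Gamma)$. Summing over the sides gives
$$\sum_{Q\text{ untouched}}\mathrm{val}(Q)\le2\Delta(P,\Gamma).\tag{1}$$

Let $m_A(\gamma)$ be the largest value of a cell that is far from $A$ and touched by $\gamma$, or 0 if there is none. If $\gamma$ touches a Whitney cell of $A$ of side $\ell$, its distance from $A$ lies in $[63\ell,131\ell]$. So $\gamma$ touches $O(1)$ Whitney cells. Their total value over all of space is $\Theta(\Delta(P,A))$, and hence
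$$\Delta(P,A)=O\Big(\Delta(P,\Gamma)+\sum_{\gamma\in\Gamma}m_A(\gamma)\Big).\tag{2}$$

The *witness* of a chain is its first untouched cell, if it has one. If the witness has a predecessor in the chain, choose a point of $\Gamma$ touching that predecessor as the *owner* of the chain. If there is no witness, the limit belongs to $\Gamma$ and is the owner. A chain whose first cell is untouched has no owner.

*Claim.* Suppose $\gamma$ owns chain $i$. Let $Q'$ be a cell of side $\ell'$ that is far from $a_i$ and within $5\ell'$ of $\gamma$. Then chain $i$ has a witness of value at least $\mathrm{val}(Q')$.

Clearly $\gamma\ne a_i$, so there is a witness, and $\gamma$ touches its predecessor $Q$. Let $Q$ have side $\ell$. Then $\gamma$ is within $6\ell$ of $a_i$, so $64\ell'\le6\ell+5\ell'$ and $\ell'<\ell/8$. Thus $Q'$ is at distance less than $2\ell$ from $Q$. Its ancestor of side $\ell/2$ therefore lies in $N_2(Q)$ and was a candidate for the successor of $Q$. This proves the claim.

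Among the first $j$ chains, call a chain *final* if it is the last one with its owner. There are at most $|\Gamma|$ final chains. Every other chain has a witness of value at least $\mu_j$. This is immediate for a chain without an owner. Otherwise, apply the claim to the first cell of a later chain with the same owner. The witnesses are distinct, so (1) gives (a).

Now let $j=k$ and let $\Gamma$ be optimal. If $\gamma$ is an owner and $m_L(\gamma)>0$, the claim bounds $m_L(\gamma)$ by the value of the witness of its final chain. Every other $\gamma$ has $m_L(\gamma)\le\mu_k$, and there are no more such points than non-final chains. Hence $\sum_\gamma m_L(\gamma)\le2\,\mathrm{OPT}$ by (1), and (2) gives (b).

For (c), apply (2) with $A=L_j$ and $\Gamma=L$. Here $m_A(\gamma)=0$ for $\gamma\in L_j$, and $m_A(\gamma)\le\mu_{j+1}$ otherwise. □

There may be order $n\log n$ nonempty cells of side at least 1. The following lemma shows that we need only look at a linear number of cells.

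**Lemma 4.3.** *Steps 2 and 3 take time $O(m+\sqrt n+1/\varepsilon)$.*

**Proof.** We again use the maximum norm. Call a nonempty cell $Q$ of side $\ell$ *relevant* if there are $x,y\in P$ with $x$ within $10\ell$ of $Q$ and $\ell/2\le\|x-y\|_\infty\le130\ell$. Every nonempty Whitney cell of a subset of $P$ is relevant. Each representative pair accounts for $O(1)$ relevant cells. So we can list a family $\mathcal F$ of $O(m)$ nonempty cells that includes $Q_1$ and all relevant cells. By Lemma 2.1(a), we can also find the weight of $Q$ and the bounding box of $P\cap Q$ for any batch of $O(m)$ cells $Q$.

*Following chains.* For $Q\in\mathcal F$ of side $\ell$, let $Z=P\cap N_2(Q)$, and let $\lambda$ be the diameter of $Z$. Suppose a cell $Q'$ of side $h\in[\lambda,\ell/2]$ meets $Z$. Then $Z\subset N_2(Q')$. Also, each point of $N_2(Q')$ is at distance less than $3h+\lambda\le2\ell$ from a point of $Q$. Hence $P\cap N_2(Q')=Z$.

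By induction along the chain, if $\lambda=0$ the limit is the single point of $Z$. Otherwise put $h=\min(\ell/2,2^{\lceil\log_2\lambda\rceil})$. The same induction shows that the cell of side $h$ in the chain is the first heaviest cell of that side meeting $Z$. This cell is relevant, and it is one of $O(1)$ candidates determined by the bounding box of $Z$.

A constant number of batches thus gives every cell of $\mathcal F$ a pointer, either to its limit or to a later cell of its chain that lies in $\mathcal F$. The $k$ chains are disjoint, so following them takes $O(m)$ time in all.

*Choosing far cells.* Build the containment forest of the points of $P$ and the cells forming $N_{64}(Q)$, where $Q$ ranges over the members of $\mathcal F$ and their parents. When an anchor is chosen, record it at its ancestors in the forest, stopping at the first that already has a record. This takes $O(m)$ time in all, and lets us test in constant time whether a cell of $\mathcal F$ is far.

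A far cell of greatest value is a Whitney cell, so it lies in $\mathcal F$. A cell that stops being far never becomes far again. One scan of $\mathcal F$, radix sorted by value, therefore finds $Q_2,\dots,Q_{k+1}$.

Finally, a pass down the forest finds the Whitney cell of each $p\in P\setminus L$. The block $N_{64}$ of the parent of that cell has a recorded anchor, which serves as $a(p)$. For $p\in L$ we put $a(p)=p$. □

There are at most $k\varepsilon^{-z-2}$ large cells. So $|C|=O(k\varepsilon^{-d-z-2})$, and Step 4 takes time $O(m+k\varepsilon^{-d-z-2})$ with one array per large cell. The following lemma shows that the clients preserve all costs up to a common offset.

**Lemma 4.4.** *Let $\Lambda=O(U)$ be the sum of $d(p,L)^z$ over the points in small cells. For every $S$ with $1\le|S|\le k$,*
$$|\Delta(C,S)+\Lambda-\Delta(P,S)|=O(\varepsilon)\Delta(P,S).$$

**Proof.** Let $p$ lie in a Whitney cell of side $\ell$. Put $\rho=d(p,L)=\Theta(\ell)$ and $\beta=d(p,S)$. By Lemma 4.2(b), errors of $O(\varepsilon)(\rho^z+\beta^z)$ per point are acceptable. A point of a large cell moves by $O(\varepsilon\rho)$, so its error is acceptable.

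For a point of a small cell, put $\alpha=d(a(p),S)$, so that $|\alpha-\beta|=O(\rho)$. Its error is $|\alpha^z+\rho^z-\beta^z|$. This is acceptable if $\beta\ge\rho/\varepsilon$. It is also acceptable if both $\alpha\le\varepsilon\rho$ and $|\beta-\rho|\le\varepsilon\rho$.

Every remaining point has error $O(\varepsilon^{-z}\ell^z)$. Moreover, some $x\in L\cup S$ satisfies
$$\|x-p\|=O(\rho),\qquad\varepsilon\rho\le d(x,L)+d(x,S)=O(\rho/\varepsilon).$$
Indeed, take $x=a(p)$ if $\alpha>\varepsilon\rho$. Take the anchor nearest $p$ if $\beta>(1+\varepsilon)\rho$, and the center of $S$ nearest $p$ if $\beta<(1-\varepsilon)\rho$.

For a given $x$, these conditions allow $O(\log(1/\varepsilon))$ sides $\ell$, and $O(1)$ cells of each side. There are at most $2k$ choices of $x$. The remaining error is therefore
$$O\big(k\log(1/\varepsilon)\cdot\varepsilon^{-z}\cdot\varepsilon^{z+2}U/k\big)=O(\varepsilon U).\qquad\square$$

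Step 5 produces $k\varepsilon^{-O(1)}$ sites. We now check that they suffice.

**Lemma 4.5.** *For each $c\in\mathbb R^d$ there is a site $c'$ with $\|p-c'\|\le(1+O(\varepsilon))\|p-c\|$ for all $p\in C$.*

**Proof.** Let $x$ be the client nearest $c$, at distance $r$. We may assume $r>0$. Suppose some client $y$ has $\varepsilon r\le\|x-y\|\le r/\varepsilon$. Then the representative pair of $x,y$ supplies a site within $O(\varepsilon r)$ of $c$, and we take that site.

Otherwise take $c'=x$. Clients within $\varepsilon r$ of $x$ get closer to their center. Every other client $p$ has $\|p-c\|\ge(1-\varepsilon)\|p-x\|$. □

From now on, $S^*$ minimizes $\Delta(C,\cdot)$ among the $k$-element subsets of $V$, and
$$r(x)=d(x,L)+d(x,S^*).$$
Since $\Delta(C,S^*)\le\Delta(C,L)$, Lemmas 4.2 and 4.4 give
$$\sum_{p\in C}w_p\,r(p)^z=O(U),\qquad\sum_{p\in P}r(p)^z=O(U).\tag{3}$$

### 4.2. Reduction to center allocation on a tree

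Translate and scale so that the sites are integer points of $[0,W)^d$, where $W$ is a power of two. Put $q=1+1/\varepsilon$. For a shift $\tau\in\{0,\dots,q-1\}$, a *box* is a cell translated by $-(\tau W/q)(1,\dots,1)$. A side $\ell$ *separates* two points if they lie in different boxes of side $\ell$. Only sides $\ell\le W$ separate sites.

For the analysis, take $\tau$ uniformly at random. Let $\sigma_\ell(x)$ be the distance from $x$ to the boundaries of the boxes of side $\ell\le W$. Since $q$ is odd, $\tau W/q$ modulo $\ell$ is uniform over the multiples of $\ell/q$. Thus
$$\Pr[\sigma_\ell(x)\le s]=O(s/\ell+\varepsilon).\tag{4}$$

A closed ball with center $x$ and radius $\rho>0$ is *bad* if $\sigma_\ell(x)\le\rho$ for some side $\ell$ with $\rho/\varepsilon<\ell\le W$. Balls of radius 0 are not bad. The grids are nested, so only the least such $\ell$ matters, and a ball is bad with probability $O(\varepsilon)$. Two sites in a ball that is not bad are separated only by sides at most $\rho/\varepsilon$.

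A client $p$ is *moved* if the ball of radius $\|p-a(p)\|$ about $p$ is bad. It then takes the position $p'=a(p)$ and the weight $2^{z-1}w_p$, and pays a *fee* of $2^{z-1}w_p\|p-a(p)\|^z$. Any other client keeps its weight and has position $p'=p$.

Our tree is the compressed quadtree of $V$ formed from boxes. Each leaf is a site, regarded as a box of side 0. Each internal node has the smallest box containing its sites, and has at most $2^d$ children, which lie in different quadrants. Rounding the shift down to an integer does not change the tree, so Lemma 2.1 constructs it.

The *portals* of a box of side $\ell>0$ are the points of the grid of spacing $\varepsilon^2\ell$ on its boundary. A leaf is its own portal. Labels will be rounded functions on the portals. The next lemma provides a rounding with few outcomes that is more accurate for centers away from the boundary.

**Lemma 4.6.** *For a box of side $\ell>0$, there is an operator $\mathcal R$ on nonnegative functions on its portals, computable in time $\varepsilon^{-O(1)}$, with these properties.*

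(a) $\mathcal Rg\ge\min(g,d\ell)$.

(b) *Let $c$ be at distance at least $\sigma\in[0,\ell]$ from the boundary. If $g(x)\le\|x-c\|+\omega$ at every portal, then at every portal*
$$\mathcal Rg(x)\le\|x-c\|+\omega+O\big(\varepsilon\ell\min\{1,(\varepsilon\ell/\sigma)^{1/3}\}\big).$$

(c) *A family containing all functions $\mathcal Rg$ can be listed in time $2^{O(1/\varepsilon^{d-1})}$.*

**Proof.** Replace $g$ by $\min(g,d\ell)$ and put $\delta=\varepsilon\ell$. For $j=0,\dots,J$ put
$$s_j=8^j\delta,\qquad h_j=2^j\delta,\qquad e_j=h_j^2/s_j=2^{-j}\delta.$$
Identify a facet $F$ with $[0,\ell]^{d-1}$. For $y\in h_j\mathbb Z^{d-1}\cap[-\ell,2\ell]^{d-1}$, let $\psi_{F,j}(y)$ be
$$\max\{g(x)-\|x-y\|^2/s_j:\ x\text{ a portal of }F\},$$
rounded up to a multiple of $e_j$. Define
$$\mathcal Rg(x)=\min_{F\ni x,\ j,\ y}\big(\psi_{F,j}(y)+\|x-y\|^2/s_j\big).$$
Property (a) is immediate.

For (b), fix a portal $x\in F$. If $\sigma<\delta$, take $j=0$ and a grid point $y$ within $O(\delta)$ of $x$. Every portal $x'$ of $F$ has
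$$g(x')\le\omega+\|x-c\|+\|x-y\|+\|x'-y\|.$$
Since $\|x'-y\|-\|x'-y\|^2/\delta\le\delta/4$, the error is $O(\delta)$.

If $\sigma\ge\delta$, take the largest $j$ with $s=s_j\le\sigma$. Let $u$ be the component of $(x-c)/\|x-c\|$ parallel to $F$. For $v$ parallel to $F$, concavity of the square root gives
$$\|x+v-c\|\le\|x-c\|+u\cdot v+\|v\|^2/(2s).$$
Choose a grid point $y$ within $O(h_j)$ of $y^*=x-su/2$. Then
$$\begin{aligned}\|x+v-c\|-\frac{\|x+v-y\|^2}{s}+\frac{\|x-y\|^2}{s}&\le\|x-c\|+\frac{2v\cdot(y-y^*)}s-\frac{\|v\|^2}{2s}\\&\le\|x-c\|+\frac{2\|y-y^*\|^2}{s}.\end{aligned}$$
The error is $O(e_j)=O(\delta(\delta/\sigma)^{1/3})$, as required.

For (c), fix $F$ and $j$, and put $K=\ell/h_j\ge\varepsilon^{-2/3}$. Since $\|y\|^2/s_j$ is a multiple of $e_j$, the table $\psi_{F,j}$ is determined by $\lceil\Psi\rceil$, where
$$\Psi(y)=e_j^{-1}\max_x\big(g(x)-\|x\|^2/s_j+2x\cdot y/s_j\big).$$
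The function $\Psi$ is convex. Along a grid line in the first coordinate direction, its $3K$ increments are nondecreasing and lie in $[0,2K]$. So there are at most $2^{5K}$ choices for their integer parts, and at most $2^{3K}$ further choices for the increments of $\lceil\Psi\rceil$. The first value on the line has $O(\varepsilon^{-2})=2^{O(K)}$ choices.

There are $(3K+1)^{d-2}$ lines, giving $2^{O(K^{d-1})}$ explicitly described tables. As $K=2^{-j}/\varepsilon$, the exponents sum over $F$ and $j$ to $O(1/\varepsilon^{d-1})$. □

Extend a function $g$ on the portals of a box to all of $\mathbb R^d$ by $\hat g(x)=\min_y(g(y)+\|x-y\|)$. Given a nonempty set $S\subseteq V$, call a node *occupied* if it contains a site of $S$, and *empty* otherwise.

Put $I_u=0$ at occupied leaves. At occupied internal nodes, define $I$ from the bottom up and then $G$ and $O$ from the top down:
$$I_v=\mathcal R\big(\min_u\hat I_u\big),\qquad G_v=\min\big(\hat O_v,\ \min_u\hat I_u\big),\qquad O_v=\mathcal R\big(G_{\mathrm{parent}(v)}\big).\tag{5}$$
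Here $u$ ranges over the occupied children of $v$, and $\mathcal R$ acts on the portals of $v$. At the root, $\hat O=\infty$.

Let $u$ be an empty child of an occupied node $v$. Divide the box of $u$ into $\varepsilon^{-2d}$ equal *subboxes*; a leaf is a single subbox. For each site $x$ in a subbox, let $D(x)$ be the value of $G_v$ at the lowest corner of the subbox, plus the diameter of the subbox. For $x\in S$, put $D(x)=0$. The *charge* of client $p$ is its new weight times $D(p')^z$. Let $\Phi(S)$ be the sum of all charges and fees.

This defines an allocation instance. The edge above a node $u$ is labeled "empty", or "occupied" together with $(I_u,O_u)$ if $u$ is internal. Occupied leaves have count 1, and all other nodes have count 0. An internal node has infinite cost unless it is occupied exactly when some child is, and its incident labels satisfy (5). The root must be occupied. Subject to these conditions, an occupied internal node pays the charges of the clients in its empty children, and all other nodes pay nothing.

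The labelings of finite cost correspond to the nonempty sets $S\subseteq V$. The count is $|S|$, and the cost is $\Phi(S)$ minus the fees. By Lemma 4.6(c), $M=2^{O(1/\varepsilon^{d-1})}$. The weights of the subboxes of $u$ are found by visiting $O(\varepsilon^{-2d})$ descendants, so each node cost can be evaluated in time $\varepsilon^{-O(1)}$.

To bound the errors, for sites $x,c$ put
$$E(x,c)=\sum_{\ell\text{ separates }x,c}\varepsilon\ell\min\{1,(\varepsilon\ell/\sigma_\ell(c))^{1/3}\}.$$

**Lemma 4.7.** (a) *For every site $x$ and every $c\in S$,*
$$d(x,S)\le D(x)\le\|x-c\|+O(E(x,c)).$$
*In particular $\Phi(S)\ge\Delta(C,S)$.*

(b) *Fix sites $x,c$ at distance $\rho$, and let $\mathcal G$ be the event that the ball of radius $\rho$ about $x$ is not bad. On $\mathcal G$ we have $E(x,c)\le2\rho$. Moreover $\mathbb E[E(x,c)\mathbf 1_{\mathcal G}]=O(\varepsilon\rho)$.*

**Proof.** (a) In an occupied box of side $\ell$ we have $d(\cdot,S)\le d\ell$. By Lemma 4.6(a) and induction, every function in (5) is at least $d(\cdot,S)$. This gives the lower bound on $D$. The bound on $\Phi$ then follows from $(\alpha+\beta)^z\le2^{z-1}(\alpha^z+\beta^z)$.

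For the upper bound, let $x\notin S$. We carry an estimate of the form $\|\cdot-c\|+\omega$ along the tree path from $c$ toward $x$, starting with $\omega=0$. If the estimate holds for $g$ on the portals of a box of side $\ell$, then it holds for $\hat g(y)$, with extra error $O(\varepsilon^2\ell)$, whenever the segment $yc$ meets the boundary.

On the way up, the box contains $c$. The estimate therefore holds for $\hat I$ everywhere outside the interior of the box. This includes the portals of the parent and the closed boxes of the siblings. On the way down from the lowest common ancestor, the box does not contain $c$. The estimate therefore holds for $\hat O$, and hence for $G$, throughout the closed box. At the first empty node, using a subbox adds a final error of $O(\varepsilon^2\ell)$.

Each box that contributes an error contains exactly one of $x$ and $c$, and there are at most two such boxes of each side. The rounding errors are bounded by Lemma 4.6(b) with $\sigma=\sigma_\ell(c)$. Each term of $E(x,c)$ is at least $\varepsilon^2\ell$, so the total error is $O(E(x,c))$.

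(b) On $\mathcal G$ only sides $\ell\le\rho/\varepsilon$ occur, which gives the first bound. The sides $\ell\le\rho$ contribute at most $2\varepsilon\rho$. A side $\ell\in(\rho,\rho/\varepsilon]$ contributes only if $\sigma_\ell(c)\le\rho$. Splitting the range of $\sigma_\ell(c)$ dyadically and using (4), its expected contribution is at most
$$\sum_{i\ge0:\ 2^i\varepsilon\ell\le2\rho}O(2^i\varepsilon)\cdot\varepsilon\ell\,2^{-i/3}=O\big(\varepsilon\rho\,(\varepsilon\ell/\rho)^{1/3}\big).$$
These terms sum to $O(\varepsilon\rho)$. □

We next modify $S^*$ into a set of small charge. Map each center of $S^*$ to its nearest anchor. For each anchor $a$ that receives a center, let $\pi(a)$ be the closest center it receives. Extend $\pi$ to a bijection $L\to S^*$, independently of the shift.

Call an anchor $a$ *bad* if the ball of radius $3d(a,S^*)$ about it is bad. Put $s(a)=a$ if $a$ is bad and $s(a)=\pi(a)$ otherwise, and let $S^\circ=s(L)$. An anchor in $S^*$ is fixed by $\pi$. Hence $s$ is injective and $|S^\circ|=k$.

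**Lemma 4.8.** *Take $S=S^\circ$.*

(a) *For every shift and every client $p$, there is $c\in S^\circ$ with $\|p'-c\|=O(r(p'))$ that is separated from $p'$ only by sides $O(r(p')/\varepsilon)$. Consequently $D(p')=O(r(p'))$.*

(b) *For some shift, $\Phi(S^\circ)\le\Delta(C,S^*)+O(\varepsilon U)$.*

**Proof.** (a) Let $a=a(p)$. Either $p'=a$, or $p'=p$ and the ball of radius $\|p-a\|$ about $p$ is not bad. In both cases $\|p'-a\|=O(r(p'))$, and only sides $O(r(p')/\varepsilon)$ separate $p'$ from $a$. If $a$ is bad, take $c=a$.

Otherwise let $c^*$ be the center of $S^*$ nearest $a$, and let $a'$ be the anchor to which $c^*$ was mapped. Then
$$\|s(a')-a'\|\le\|c^*-a'\|\le\|c^*-a\|.$$
So $c=s(a')$ lies in the ball of radius $3d(a,S^*)=O(r(p'))$ about $a$, and that ball is not bad. This proves the first assertion. The second follows from Lemma 4.7(a).

(b) Let $c$ be the center of $S^*$ nearest a client $p$, at distance $\rho$. Consider three events: $p$ is moved; $\pi^{-1}(c)$ is bad; the ball of radius $\rho$ about $p$ is bad. With probability $O(\varepsilon)$ at least one occurs. In that case the charge and fee of $p$ total $O(w_p\,r(p)^z)$, by (a) and because $r(p')=O(r(p))$.

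If none occurs, then $c\in S^\circ$. By Lemma 4.7, the charge of $p$ is at most $w_p(\rho^z+O(\rho^{z-1}E(p,c)))$. Taking expectations with Lemma 4.7(b) and summing with (3) gives
$$\mathbb E\,\Phi(S^\circ)\le\Delta(C,S^*)+O(\varepsilon U).\qquad\square$$

### 4.3. Solving the problem of center allocation on a tree

We show that the labeling of $S^\circ$ is $O(t+1)$-regular, and then that Allocate does nearly as well as any regular labeling.

Let $R_a$ be the distance from anchor $a$ to the nearest other anchor, with $R_a=\infty$ if $k=1$. Call $a$ *lost* if $d(a,S^*)\ge R_a/3$. The following lemma shows that few anchors are lost.

**Lemma 4.9.** *The number $h$ of lost anchors is $O(t+1)$.*

**Proof.** Join each anchor to a nearest other anchor. This graph has outdegree one, so it is 3-colorable. We can therefore delete at least $h/3$ lost anchors while keeping the chosen neighbor of each. Let $L'$ be the set that remains.

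If the anchor $a$ nearest $p$ was deleted, then
$$d(p,L')\le d(p,L)+3d(a,S^*)\le4r(p).$$
Hence $\Delta(P,L')=O(U)$ by (3).

If $t=k-1$ there is nothing to prove. Otherwise the maximality of $t$ gives $\mu_{k-t}>U/(t+1)$. Lemma 4.2(a), with $j=k-t$ and $\Gamma=L'$, gives $(h/3-t)\mu_{k-t}\le O(U)$. So $h=O(t+1)$. □

The next lemma shows that no small region is expensive. If one were, it would pay to move a center of $S^*$ there.

**Lemma 4.10.** *Let $r=r(x)>0$. The clients $p$ for which $p$ or $a(p)$ is within $r/20$ of $x$ have total weight $O(f/r^z)$.*

**Proof.** Every Whitney cell of $L$ has value at most $\mu_{k+1}$. We have $\mu_{k+1}\le U$, and if $t\ge1$ also $\mu_{k+1}\le\mu_{k-t+1}\le U/t$. So $\mu_{k+1}\le2f$.

Consider first the clients in question with $\|p-a(p)\|>r/20$. Each lies in a Whitney cell of some side $\ell=\Omega(r)$, within $O(\ell)$ of $x$. There are $O(1)$ such cells of each side, each of weight at most $2f/\ell^z$. Their total weight is $O(f/r^z)$.

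Let $Y$ be the set of the other clients in question, and suppose it is nonempty. For $p\in Y$, both $p$ and $a(p)$ are within $r/10$ of $x$. Thus $d(x,L)\le r/10$ and $d(x,S^*)\ge0.9r$. So $Y$ has diameter at most $0.2r$ and is at distance at least $0.8r$ from $S^*$. If $t=0$, then $w(Y)(0.8r)^z\le\Delta(C,S^*)=O(f)$, and we are done.

Let $t\ge1$. By Lemma 4.2(c), the choice of $t$ and Lemma 4.4, we have $\Delta(C,L_{k-t})=O(U)$. Form $S'$ by taking a nearest center of $S^*$ for each point of $L_{k-t}$. Since $d(p,S')\le2d(p,L_{k-t})+d(p,S^*)$, we get $\Delta(C,S')=O(U)$.

Deleting one center of $S^*\setminus S'$ raises the cost by at most the cost of serving its cluster from $S'$. There are at least $t$ such centers, and their clusters are disjoint. So one of them can be deleted for $O(U/t)=O(f)$. Replace it by a client of $Y$. The optimality of $S^*$ gives
$$w(Y)\big((0.8r)^z-(0.2r)^z\big)=O(f).\qquad\square$$

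**Lemma 4.11.** *For every shift, the labeling of $S^\circ$ is $O(t+1)$-regular.*

**Proof.** Consider a subbox of an empty child $u$ of an occupied node, and suppose it contains a client position $x$. By Lemma 4.8(a), $0<D(x)=O(r(x))$. The center supplied by that lemma lies outside $u$, so $u$ has side $O(r(x)/\varepsilon)$. The subbox therefore has diameter $O(\varepsilon r(x))\le r(x)/20$.

By Lemma 4.10, the clients positioned in this subbox have weight $O(f/r(x)^z)$. They all have the same value of $D$, so their charges total $O(f)$. Every node thus has cost $O(\varepsilon^{-2d}f)\le Bf$.

For the counts, let each lost anchor $a$ add 1 to $y$ at the leaf $a$ and 1 at the leaf $s(a)$. Then $y_v\le2$, and the sum is $O(t+1)$ by Lemma 4.9. For a node set $X$,
$$\mathrm{count}(X)-b(X)=\sum_{a\in L}\big(\mathbf 1[s(a)\in X]-\mathbf 1[a\in X]\big).$$
The lost anchors contribute at most $y(X)$ in absolute value. Any other anchor contributes only if the tree path from $a$ to $s(a)$ uses a boundary edge of $X$. It remains to show that, for each node $u$, at most $B$ anchors that are not lost have exactly one of $a,s(a)$ in $u$.

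A leaf has at most two such anchors. Let $u$ have side $\ell>0$, and let $a$ be such an anchor. Since $s(a)\ne a$, the anchor is not bad. Since it is not lost, its nearest center of $S^*$ was mapped to it. Hence
$$\|a-s(a)\|=d(a,S^*)<R_a/3,\qquad\ell\le3d(a,S^*)/\varepsilon<R_a/\varepsilon.$$
For two such anchors $a,a'$, the corresponding points inside $u$ are therefore at least $\|a-a'\|/3>\varepsilon\ell/3$ apart. By packing, there are $O(\varepsilon^{-d})\le B$ of them. □

The following lemma gives the guarantee and running time of Allocate. Its two retention rules are complementary: a piece whose count is close to the reference count needs no rounding, and few pieces are far from it.

**Lemma 4.12.** *Suppose some $T$-regular labeling has count at most $k$ and cost $\phi$. Then Allocate returns a labeling of count at most $k$ and cost at most $(1+O(\varepsilon))\phi+O(\varepsilon fT)$. It uses $N(MB/\varepsilon)^{O(1)}$ operations and node cost evaluations.*

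**Proof.** Contracting an edge with an endpoint of degree at most 2 does not raise the maximum degree. So every piece has at most $\kappa$ boundary edges.

In a tree with $N'\ge2$ nodes, at least half the nodes have degree at most 2. At least $N'/4$ edges are therefore eligible, and the matching has at least $N'/(8\kappa)$ edges. After round $i$ there are at most $N(1-1/(8\kappa))^i$ pieces, each with at most $2^i$ nodes. Their lists have length $(iB/\varepsilon)^{O(1)}$. The total work is
$$\sum_iN\Big(1-\frac1{8\kappa}\Big)^i(iMB/\varepsilon)^{O(1)}=N(MB/\varepsilon)^{O(1)}.$$

Write $\mathrm{count}^*$ and $\mathrm{cost}^*$ for the regular labeling, and put
$$\alpha_i=\prod_{j=1}^i(1+\varepsilon/j^2)\le e^{2\varepsilon},\qquad\beta_i=\sum_{j=1}^ij^{-2}\le2.$$
We claim that after round $i$, each piece $X$ has an entry for the regular boundary labels with count at most $\mathrm{count}^*(X)$ and cost at most
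$$\alpha_i\big(\mathrm{cost}^*(X)+\varepsilon f\beta_i\,y(X)\big).\tag{6}$$

This holds for $i=0$, and it persists for pieces that are not merged. For a new piece, add the entries of its two parts. The sum has count at most $\mathrm{count}^*(X)$, and its cost $\xi$ satisfies (6) with $i-1$ in place of $i$.

If $y(X)\le i^2$, regularity places $\mathrm{count}^*(X)$ in the range of rule (i). That rule retains an entry of count at most $\mathrm{count}^*(X)$ and cost at most $\xi$.

Suppose $y(X)>i^2$. Regularity gives $\mathrm{cost}^*(X)\le2^iBf$ and $y(X)\le2^{i+1}$, so $\xi\le2^{i+2}Bf$. Apply rule (ii) at the least threshold that is at least $\xi$. It retains an entry of no larger count, with cost at most
$$(1+\varepsilon/i^2)\xi+\varepsilon f\le(1+\varepsilon/i^2)\xi+\varepsilon f\,y(X)/i^2.$$
This proves (6). Applying it to the whole tree proves the lemma. □

We can now assemble the main result.

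**Theorem 4.13.** *Fix $d\ge2$ and $z\ge1$. For every $k$, Algorithm k-means computes a $(1+\varepsilon)$-approximate clustering of $n$ points in $\mathbb R^d$ in time*
$$O\big(n+2^{O(1/\varepsilon^{d-1})}k\big).$$
*For integer coordinates of $O(\log n)$ bits, the algorithm is deterministic. For real coordinates in the floor model, the output is always correct and the time bound holds in expectation.*

**Proof.** By Lemmas 4.11 and 4.12, each shift yields a set $S$ of at most $k$ sites with
$$\Phi(S)\le(1+O(\varepsilon))\Phi(S^\circ)+O(\varepsilon f(t+1)).$$
Recall that $f(t+1)=U$. By Lemmas 4.7(a) and 4.8(b), the returned set satisfies $\Delta(C,S)\le\Delta(C,S^*)+O(\varepsilon U)$. This also holds if Step 4 returns $L$.

Let $\Gamma$ be optimal for $P$. Lemmas 4.4, 4.5 and 4.2(b) give
$$\begin{aligned}(1-O(\varepsilon))\Delta(P,S)&\le\Delta(C,S)+\Lambda\\&\le(1+O(\varepsilon))(\Delta(C,\Gamma)+\Lambda)+O(\varepsilon U)\le(1+O(\varepsilon))\mathrm{OPT}.\end{aligned}$$
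Dividing $\varepsilon$ by a constant at the start gives the stated ratio.

Steps 1–6 take time $O(n+k\varepsilon^{-O(1)})$, and only Step 1 uses randomness. Each of the $O(1/\varepsilon)$ shifts takes time $O(\sqrt n)+2^{O(1/\varepsilon^{d-1})}|V|$. The bound follows because $|V|=k\varepsilon^{-O(1)}$ and $\sqrt n/\varepsilon\le n+\varepsilon^{-2}$. □

**Remark 4.1.** We can also *list the clusters*, meaning that each point receives the index of a center, with total assignment cost at most $(1+O(\varepsilon))\mathrm{OPT}$. On the integer instance, compute a pair decomposition of $P\cup S$ with separation $1/\varepsilon$ [5,7]. Whenever one node of a pair contains a center, offer that center to the other node, together with the length of the pair. Each point takes the shortest offer made to one of its ancestors, which gives it a $(1+O(\varepsilon))$-nearest center. This takes $O(n\varepsilon^{-d})$ extra time, so the total is still linear for fixed $\varepsilon$.

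Finally, we determine what is lost without the floor function.

**Theorem 4.14.** *In the algebraic model, a $(1+\varepsilon)$-approximate clustering of arbitrary real points can be computed deterministically in time $O(n\log(k/\varepsilon)+2^{O(1/\varepsilon^{d-1})}k)$ for $0<\varepsilon\le1/2$. For fixed $\varepsilon$ and $2\le k\le n/2$, listing the clusters has complexity $\Theta(n\log k)$.*

**Proof.** Call a multiset $C$ an *$\eta$-summary* of $P$ if there is $\Lambda\ge0$ such that $\Delta(C,S)+\Lambda=(1\pm O(\eta))\Delta(P,S)$ whenever $1\le|S|\le k$. A union of summaries summarizes the union. When summaries are composed, their error factors multiply.

Run Steps 1–4 with parameter $\eta$, and then undo the scaling and translations of Lemma 4.1. The result is an $\eta$-summary of the original input. To see this, note that the proof of Lemma 4.4 uses $U=O(\mathrm{OPT})$, the definition of small cells, and three facts about a nonempty Whitney cell of side $\ell$:

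- its points have $d(p,L)=\Theta(\ell)$ and $\|p-a(p)\|=\Theta(\ell)$;
- if it is large, its points move by $O(\eta\ell)$;
- a ball of radius $O(\ell)$ contains points from $O(1)$ such cells.

These facts involve only distances less than $H/3$, so they survive undoing the translations. The rounding in Lemma 4.1 changes every cost by a factor $1\pm O(\eta)$. Thus $m$ points of total weight $w$ can be summarized by $O(k\eta^{-d-z-2})$ points in time
$$O\big(m\log(w/\eta)+\sqrt w+k\eta^{-d-z-2}\big).$$

We now merge and reduce, as in [19]. Split $P$ into groups of $m_0=k\varepsilon^{-d-z-2}$ points, the last possibly smaller. In round $i$, unite the groups in pairs and summarize each with $\eta=\Theta(\varepsilon/i^2)$. A group with at most $k$ distinct points is its own summary. The accumulated error is $O(\varepsilon)$.

Round $i$ has $O(n/(2^im_0))$ groups, each with $O(m_0i^{O(1)})$ distinct points and weight at most $2^im_0$. The total time is
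$$\sum_iO\Big(\frac n{2^im_0}\Big)\Big(m_0\,i^{O(1)}(i+\log m_0)+\sqrt{2^im_0}\Big)=O(n\log m_0).$$
Applying Lemma 4.1 to the last group fits within the same bound, including when $n\le m_0$ and there are no rounds. The remaining steps are deterministic and take the time stated in Theorem 4.13. Since $\log m_0=O(\log(k/\varepsilon))$, the first assertion follows.

For fixed $\varepsilon$, the data structure of [2] is built on the centers in $O(k\log k)$ time and finds a $(1+\varepsilon)$-nearest center in $O(\log k)$ time. This lists the clusters in $O(n\log k)$ time.

The matching lower bound is the usual counting argument. Place the first $k$ points at distinct fixed positions, and each other point at any one of those positions. Then $\mathrm{OPT}=0$, so the partition is forced, and there are $k^{n-k}$ possibilities. In the algebraic model the output indices are determined by the outcomes of the comparisons. Hence $\Omega((n-k)\log k)$ comparisons are needed. □
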